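# No Convex Regularizer Learns at a Fast Rate for All Input Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how much accuracy is lost by using a convex regularizer in least squares regression. If the regression function lies in a known class of $M$ bounded functions, it can be learned at the rate $(\log M)/n$ under every input distribution. We prove that for some classes, every convex regularizer has worst-case error of order $\sqrt{(\log M)/n}$, up to logarithms. The regularizer may be any convex functional of the predictor, and an oracle may tune its weight. If the input distribution is known up to a factor $\kappa$, the best rate of convex regularization is $\min\{\kappa(\log M)/n,\sqrt{(\log M)/n}\}$, again up to logarithms. We also construct one convex regularizer that attains the fast rate for all input distributions without atoms, provided that the noise variance is bounded below. It does so by partly memorizing the labels. As a consequence, small neural networks outperform all convex regularizers on the Boolean cube, but they have no rate advantage for piecewise smooth functions under a bounded input density.

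## 1. Introduction

Many learning methods minimize a training error plus a convex regularizer. Examples are kernel ridge regression, the Lasso, total variation regression, and two-layer ReLU networks of unbounded width with weight decay [2]. Networks of a fixed size form a non-convex model instead. It is natural to ask whether non-convexity has a statistical value that no choice of convex regularizer can supply.

Existing theory answers this question for restricted competitors. Deep networks outperform *linear* estimators for piecewise smooth functions [12, 13], Besov classes [20], and sparse classes [11]. These results do not cover non-linear methods such as the Lasso. Lower bounds for regularized estimators concern the $\ell_1$ norm and its preconditioned versions [8, 14], coordinate-separable penalties [22], or permutation-invariant penalties under a Gaussian design [5]. They leave open what the best convex regularizer can do when it is designed for the function class and has no structural restriction.

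We answer this question for regression with a random design. Let the regression function belong to a class of $M$ functions, and let the input distribution be known up to a factor $\kappa\in[1,\infty]$. Unrestricted estimators attain the rate $(\log M)/n$ for every $\kappa$. We show that the worst-case rate of the best convex regularizer is

$$
\min\left\{\frac{\kappa\log M}{n},\ \sqrt{\frac{\log M}{n}}\right\}
$$

up to logarithmic factors, whenever $(\log n)^2\le\log M\le n$.

Our contributions are the following.

- We prove a lower bound for every convex regularizer and every rule for tuning its weight (Theorem 3). This is the main result. Without knowledge of the input distribution, no convex regularizer improves on the worst-case exponent of least squares over the convex hull.
- We prove a matching upper bound that is linear in $\kappa$, using a weighted Lasso on the simplex (Theorem 1).
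- We show that the lower bound needs atoms in the input distribution. An explicit convex regularizer attains the fast rate for all atomless inputs with non-degenerate noise (Theorem 2).

Table 1 collects the rates. The proofs are in the supplementary material.

| Input distribution | Rate of the best convex regularizer |
|---|---|
| Known up to a factor $\kappa$ | $\min\{\kappa(\log M)/n,\sqrt{(\log M)/n}\}$, up to logarithms |
| Arbitrary | $\sqrt{(\log M)/n}$, up to logarithms |
| Arbitrary without atoms, noise variance bounded below | $O((\log M)/n)$ |

*Table 1. Worst-case squared $L^2$ errors for classes of $M$ functions.*

### 1.1. Notation

We write $[M]=\{1,\dots,M\}$ and $\|g\|_\mu^2=\int g^2d\mu$. The probability simplex in $\mathbb R^M$ is $\Theta$. Given functions $f_1,\dots,f_M$ and $\theta\in\Theta$, we put $f_\theta=\sum_j\theta_jf_j$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

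## 2. Regression with Convex Regularizers

### 2.1. Regression Problem

Let $\mathcal X$ be a standard Borel space. We observe independent pairs $(X_i,Y_i)$, $i\in[n]$, from a distribution $P$ on $\mathcal X\times[-1,1]$. The input distribution is $P_X$, and the regression function is $f^*(x)=\mathbb E[Y\mid X=x]$. The risk of an estimator $\hat g$ is $\mathbb E\|\hat g-f^*\|_{P_X}^2$.

The learner knows a class $\mathcal F=\{f_1,\dots,f_M\}$ of measurable functions with values in $[-1,1]$, where $M\ge2$. Infinite classes are handled through finite covers. When $f^*\in\mathcal F$, least squares over $\mathcal F$ has risk $O((\log M)/n)$, and this order is optimal in the worst case [10, 21].

Knowledge of the input distribution is described by a finite measure $Q$ and a number $\kappa\ge1$ such that

$$
Q/\kappa\le P_X\le Q. \tag{1}
$$

For example, a density between $a$ and $b$ corresponds to $\kappa=b/a$. By convention, $\kappa=\infty$ places no restriction on $P_X$. Let $\mathcal P(\mathcal F,Q,\kappa)$ be the set of distributions that satisfy (1) and have $f^*\in\mathcal F$.

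### 2.2. Definition of Convex-Regularized Estimators

A *convex regularizer* is a convex map $R:\mathbb R^{\mathcal X}\to\mathbb R\cup\{\infty\}$ that is not identically infinite. It may depend on $\mathcal F,Q,\kappa$ and $n$, but not on the sample. Write

$$
T(g)=\sum_{i\in[n]}(Y_i-g(X_i))^2 .
$$

An estimator is *$R$-regularized* if, almost surely,

$$
\hat g\in\operatorname*{argmin}_{g:\,R(g)<\infty}\ \{T(g)+\hat\lambda R(g)\} \tag{2}
$$

for some $\hat\lambda\in[0,\infty)$. The weight $\hat\lambda$ and the choice among minimizers may depend on the sample in any way. The output need not lie in the convex hull or the linear span of $\mathcal F$.

Our upper bounds use $\hat\lambda=1$ and hold for every minimizer. Our lower bound holds for every choice of weight and minimizer.

## 3. Estimators and Theoretical Analysis

### 3.1. Least Squares over the Convex Hull

The simplest regularizer is zero on $\operatorname{conv}\mathcal F$ and infinite elsewhere. The hull has the same Rademacher complexity as $\mathcal F$. Hence, for every $P_X$ and every $f^*\in\mathcal F$,

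$$
\mathbb E\|\hat g-f^*\|_{P_X}^2\le C\sqrt{(\log M)/n}. \tag{3}
$$

This bound is classical; see [15]. This particular estimator is known to miss the fast aggregation rate [16].

### 3.2. Priced Estimator

Suppose $\kappa<\infty$. We assign a price to each function so that pure noise favors none of them. Put $\bar Q=Q/Q(\mathcal X)$ and $N=n\lceil Q(\mathcal X)\rceil$. Let $X'_i\sim\bar Q$ and uniform signs $\varepsilon'_i$, $i\in[N]$, be independent, and define

$$
W(g)=\sum_{i\in[N]}\varepsilon'_ig(X'_i).
$$

The price vector $r\in\mathbb R^M$ is any minimizer of

$$
\Psi(r)=\mathbb E\max_{j\in[M]}\{W(f_j)-r_j\}+\frac1M\sum_{j\in[M]}r_j .
$$

With $\lambda_0=2016$ and $\min\emptyset=\infty$, set

$$
R^{\rm pr}(g)=\lambda_0\min\{\langle r,\theta\rangle:\theta\in\Theta,\ f_\theta=g\}.
$$

This regularizer is convex, and (2) becomes a weighted Lasso on the simplex.

**Theorem 1.** *Suppose that (1) holds with $\kappa<\infty$. Every minimizer $\hat g$ of $T+R^{\rm pr}$ satisfies*

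$$
\mathbb E\|\hat g-f^*\|_{P_X}^2\le\min_{j\in[M]}\|f_j-f^*\|_{P_X}^2+\frac{C\kappa\log M}{n}.
$$

The theorem does not require $f^*\in\mathcal F$, and the leading constant is one.

### 3.3. Memorizing Estimator

The next regularizer uses no information about $P_X$. For $a\in[-1,1]$, define

$$
\varphi(a)=\arcsin(a/4),\qquad \Phi_a(u)=4\cos\varphi(a)-4\cos(\varphi(a)+u).
$$

For $x\in\mathcal X$, $\theta\in\Theta$ and $z\in\mathbb R$, let

$$
\rho_x(\theta,z)=\max_{|u|\le1}\Big\{uz+\frac{u^2}2-\sum_{j\in[M]}\theta_j\Phi_{f_j(x)}(u)\Big\}. \tag{4}
$$

This function is non-negative, by taking $u=0$. It is jointly convex in $(\theta,z)$, as a maximum of affine functions. Therefore

$$
R^{\rm mem}(g)=2\inf_{\theta\in\Theta}\sum_{x\in\mathcal X}\rho_x(\theta,g(x))
$$

is convex. The sum over $\mathcal X$ means the supremum of its finite partial sums.

**Theorem 2.** *Suppose that $P_X$ has no atoms and that $\operatorname{Var}(Y\mid X)\ge\sigma^2>0$ almost surely. Then $T+R^{\rm mem}$ has a minimizer almost surely, and every minimizer $\hat g$ satisfies*

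$$
\mathbb E\|\hat g-f^*\|_{P_X}^2\le\frac C{\sigma^2}\Big(\min_{j\in[M]}\|f_j-f^*\|_{P_X}^2+\frac{\log M}n\Big).
$$

The minimizer equals a mixture $f_{\hat\theta}$ away from the sample, and it moves toward the label at each sample point. The cost of these moves is designed to be smallest, on average, when $\hat\theta$ is concentrated on functions close to $f^*$.

## 4. Discussion: When Does Convexity Hurt?

### 4.1. Optimality among Convex Regularizers

Define

$$
K=\min\{\kappa,\sqrt{n/\log M}\}.
$$

The better of (3) and Theorem 1 gives the risk bound $CK(\log M)/n$. Our main result shows that no convex regularizer does substantially better.

**Theorem 3.** *There are absolute constants $c,K_0>0$ with the following property. Suppose $\log M\ge(\log n)^2$ and $K\ge K_0$. Then there exist a finite set $\mathcal X$, a class $\mathcal F$ of at most $M$ functions, and a measure $Q$ such that, for every convex regularizer $R$, every $R$-regularized estimator satisfies*

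$$
\sup_{P\in\mathcal P(\mathcal F,Q,\kappa)}\mathbb E\|\hat g-f^*\|_{P_X}^2\ge\frac{c}{(\log K)^7}\cdot\frac{K\log M}{n}.
$$

*This remains true if $\hat\lambda$ and the choice of minimizer may depend on $P$. It also remains true if the supremum is restricted to $Y=f^*(X)+\xi$, with $\xi$ uniform on $\{\pm1/2\}$ and independent of $X$.*

Let $\mathcal E(n,M,\kappa)$ be the supremum, over $(\mathcal X,\mathcal F,Q)$ with $|\mathcal F|\le M$, of the smallest worst-case risk on $\mathcal P(\mathcal F,Q,\kappa)$ attainable by convex regularization.

**Corollary 1.** *Under the conditions of Theorem 3,*

$$
\frac{c}{(\log K)^7}\ \le\ \frac{\mathcal E(n,M,\kappa)}{\min\{\kappa(\log M)/n,\ \sqrt{(\log M)/n}\}}\ \le\ C .
$$

When $K<K_0$, the upper bound is already $O((\log M)/n)$, the rate of unrestricted estimators.

### 4.2. Comparison with Neural Networks

The functions used in Theorem 3 can be computed by small networks.

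**Corollary 2.** *For every sufficiently large $n$, there are $D=O(\log n)$ and $H=O(\log^2n)$ with the following property. Consider all distributions on $\{0,1\}^D\times[-1,1]$ whose regression function is a ReLU network with one hidden layer of $H$ units.*

1. *Least squares over these networks, clipped to $[-1,1]$, has risk $O((\log n)^5/n)$.*
2. *Every convex regularizer, with any tuning, has worst-case risk at least $c\,n^{-1/2}(\log n)^{-6}$.*

The second statement covers every fixed kernel, the Lasso over every fixed dictionary, and two-layer ReLU networks of unbounded width with weight decay.

The comparison changes for continuous inputs. Following Imaizumi and Fukumizu [12], call a function on $[0,1]^D$, $D\ge2$, *piecewise smooth* if it has the form $\sum_{m\le M_0}g_m\mathbf 1_{S_m}$. Here $g_m$ is $\beta$-Hölder, and $S_m$ is an intersection of $J$ sets of the form $\{x:\pm(x_d-h(x_{-d}))\ge0\}$ with $h$ being $\alpha$-Hölder. We fix $M_0$, $J$ and a bound on all Hölder norms.

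**Corollary 3.** *Suppose that $f^*$ is piecewise smooth, that $P_X$ has a density bounded by a fixed constant, and that $\operatorname{Var}(Y\mid X)\ge\sigma^2>0$. There is a convex regularizer, independent of $P$, whose estimator has risk*

$$
O\big(\max\{n^{-2\beta/(2\beta+D)},\ n^{-\alpha/(\alpha+D-1)}\}\big).
$$

In [12], under Gaussian noise, this rate is shown to be minimax and to be attained by deep networks up to logarithms. Thus, with bounded labels, convex regularization reaches the rate that separates deep networks from linear estimators.

### 4.3. Interpretation and Related Work

We first describe the idea behind Theorem 3. A rarely sampled piece of the domain contributes little to the training error. The estimator can recover a signal there only if the regularizer charges little for it. By convexity, the regularizer then charges little for mixtures of such signals. When the same piece is sampled often and has no signal, those mixtures fit the noise.

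To handle tuning, we build a family of problems in which every member has such a piece. The family also contains all the signals needed to exploit that piece. We then examine the member with the smallest typical weight.

Convex hulls also govern the minimax risk of linear estimators [7, 11]. That argument uses convexity of the risk as a function of the target, which is unavailable for (2).

Zhang, Wainwright and Jordan [22] prove an $n^{-1/2}$ lower bound for separable penalties on the coefficients of a linear model. Celentano and Montanari [5] establish a gap to the Bayes error for symmetric convex penalties in a proportional asymptotic regime. Theorem 3 needs no separability, symmetry or linear model. It does not contain these earlier results. In particular, linear estimators and the penalties of [22] may depend on the observed inputs, whereas only our weight $\hat\lambda$ may do so. Some restriction on knowledge of the inputs is necessary, by Theorem 1 with $\kappa=1$.

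The prices in Section 3.2 are semi-discrete transport potentials [1]. Their analysis uses offset Rademacher processes, as in [18]. The $Q$-aggregation estimator [6, 17] attains the fast rate through a convex program. It is not of the form (2), since its penalty is a sample-dependent variance that is concave in $\theta$. Theorem 2 obtains a similar effect from spikes at the sample points. Such spikes are known to be compatible with optimal rates [4]. Here they are the mechanism that produces the optimal rate.

## 5. Conclusion

Convex regularization loses a factor $\min\{\kappa,\sqrt{n/\log M}\}$ in the worst case, up to logarithms, when the input distribution is known up to a factor $\kappa$. Tuning the weight does not remove this loss. Partial memorization removes it for atomless inputs with non-degenerate noise. We have not determined the exact logarithmic factor or treated the lower bound for $\log M<(\log n)^2$. Our estimators optimize over $M$ weights, so we make no claim of computational efficiency for large classes.

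---

# Supplementary Material

## A. Proof of Theorem 1

We use two published tools.

**Talagrand's inequality** [9, Theorems 3.3.9 and 3.3.10]. Let $Z=\sup_hW(h)$ over a separable class with $|h|\le1$ and $N\|h\|_{\bar Q}^2\le s$, and let $m=\mathbb EZ$. For $u>0$, each of $Z-m$ and $m-Z$ exceeds $\sqrt{2u(s+2m)}+u$ with probability at most $e^{-u}$.

**Contraction with an offset** [19]. Let $\phi_i$ be $G$-Lipschitz and let $\varepsilon_i$ be independent uniform signs. For deterministic functions $a_i$ and $p$,

$$
\mathbb E\sup_\theta\Big\{\sum_i\varepsilon_i\phi_i(a_i(\theta))-p(\theta)\Big\}\le\mathbb E\sup_\theta\Big\{G\sum_i\varepsilon_ia_i(\theta)-p(\theta)\Big\}.
$$

Fix $j\in[M]$, and write $h_\theta=f_\theta-f_j$ and $\Delta(\theta)=\langle r,\theta\rangle-r_j$.

### A.1. The prices control the noise

**Lemma 1.** *The function $\Psi$ has a minimizer. For any minimizer, with probability at least $1/M$, we have $W(h_\theta)\le\Delta(\theta)$ for all $\theta\in\Theta$.*

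*Proof.* Adding a constant to all coordinates does not change $\Psi$. If $\min_kr_k=0$, then $\Psi(r)\ge-N+\max_kr_k/M$. A minimizer therefore exists by continuity.

At a minimizer, the one-sided derivative in the direction that decreases $r_j$ is non-negative. By dominated convergence, this derivative is

$$
\Pr\{j\text{ maximizes }W(f_k)-r_k\text{ over }k\}-1/M .
$$

On this event, $W(f_k-f_j)\le r_k-r_j$ for every $k$. Average with the weights $\theta_k$. ∎

**Lemma 2.** *For $b\ge2$, let $w(\theta)=\Delta(\theta)+2b\log M+2N\|h_\theta\|_{\bar Q}^2/b$. Then*

$$
\mathbb E\sup_{\theta\in\Theta}\{W(h_\theta)-42w(\theta)\}\le42b .
$$

*Proof.* Divide $h_\theta$, $\Delta$ and $w$ by $b$. We may then take $b=1$ and $|h_\theta|\le1$. Lemma 1, Markov's inequality and $\cosh x\le1+x^2$ for $|x|\le1$ give

$$
1/M\le e^{\Delta(\theta)}\,\mathbb Ee^{-W(h_\theta)}\le\exp\{\Delta(\theta)+N\|h_\theta\|_{\bar Q}^2\}.
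$$

Consequently,

$$
w(\theta)\ge\log M+N\|h_\theta\|_{\bar Q}^2,\qquad w(\theta)\ge\Delta(\theta). \tag{5}
$$

Let $s>\log M$ be such that $\{w\le s\}$ is non-empty. Put $Z_s=\sup_{w(\theta)\le s}W(h_\theta)$ and $m=\mathbb EZ_s\ge0$. By (5), Talagrand's inequality applies. With $u=s$, its deviation is

$$
\sqrt{2s^2+4sm}+s\le m/2+9s/2 .
$$

Lemma 1 and (5) give $\Pr(Z_s\le s)\ge1/M>e^{-s}$. Comparing with the lower tail yields $m/2-9s/2\le s$, so $m\le11s$. The upper tail now gives $\Pr(Z_s>21s)\le e^{-s}$.

Apply this bound to $s_l=2^l(\log M+1+t)$ for $l\ge0$ and $t\ge0$. With probability at least $1-e^{-t}$, we have $Z_{s_l}\le21s_l$ for all $l$. On this event there are two cases.

- If $w(\theta)>s_0$, then $W(h_\theta)\le42w(\theta)$.
- If $w(\theta)\le s_0$, then $W(h_\theta)\le21s_0\le21w(\theta)+21(1+t)$ by (5).

The supremum in the lemma is thus at most $21(1+t)$ with probability at least $1-e^{-t}$. Integrating over $t$ proves the claim. ∎

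### A.2. Combine the results

Write $\hat g=f_{\hat\theta}$, where $\hat\theta$ minimizes $T(f_\theta)+\lambda_0\langle r,\theta\rangle$ over $\Theta$. Define

$$
m_\theta(x,y)=2h_\theta(x)^2-2(y-f_j(x))h_\theta(x).
$$

First-order optimality toward the $j$th vertex gives $\sum_im_{\hat\theta}(X_i,Y_i)+\lambda_0\Delta(\hat\theta)\le0$. For fixed $\theta$,

$$
\mathbb Em_\theta=\|f_\theta-f^*\|_{P_X}^2-\|f_j-f^*\|_{P_X}^2+\|h_\theta\|_{P_X}^2 .
$$

Put $p(\theta)=\lambda_0\Delta(\theta)+n\|h_\theta\|_{P_X}^2$. The quantity $m_\theta(x,y)$ is a $12$-Lipschitz function of $h_\theta(x)\in[-2,2]$. Symmetrization and contraction therefore give

$$
\begin{aligned}
n\big(\mathbb E\|\hat g-f^*\|_{P_X}^2-\|f_j-f^*\|_{P_X}^2\big)
&\le\mathbb E\sup_\theta\Big\{\sum_i\big(\mathbb Em_\theta-m_\theta(X_i,Y_i)\big)-p(\theta)\Big\}\\
&\le\mathbb E\sup_\theta\Big\{24\sum_i\varepsilon_ih_\theta(X_i)-p(\theta)\Big\}.
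\end{aligned}\tag{6}
$$

Let $k=\lceil Q(\mathcal X)\rceil$. Since $P_X\le k\bar Q$, the distribution $\bar Q$ is a mixture with a component $P_X$ of weight $1/k$. Split the $N=kn$ terms of $W$ into $n$ blocks of size $k$. In block $i$, take the first draw from the component $P_X$, if there is one, to be $(X_i,\varepsilon_i)$. Then

$$
\mathbb E[W(h)\mid(X_i,\varepsilon_i)_{i\le n}]=p_0\sum_i\varepsilon_ih(X_i),\qquad p_0=1-(1-1/k)^k\ge\tfrac12 .
$$

The last line of (6), viewed as a function of the coefficient $24$, is even and convex. It is therefore non-decreasing on $[0,\infty)$. By Jensen's inequality, it is at most $\mathbb E\sup_\theta\{48W(h_\theta)-p(\theta)\}$.

Condition (1) gives $N\|h\|_{\bar Q}^2\le2\kappa n\|h\|_{P_X}^2$. Taking $b=4\lambda_0\kappa$, we obtain $p(\theta)\ge\lambda_0w(\theta)-2\lambda_0b\log M$. Since $\lambda_0=48\cdot42$, Lemma 2 bounds (6) by

$$
\lambda_0b(1+2\log M)\le C\kappa\log M .
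$$

Minimizing over $j$ completes the proof. ∎

## B. Proof of Theorem 2

**Step 1. Form of the minimizer.** For $|a|\le1$ and $|u|\le1$, we have $|\varphi(a)|<0.26$ and

$$
\Phi_a(0)=0,\qquad\Phi_a'(0)=a,\qquad\Phi_a''(u)=4\cos(\varphi(a)+u)>1 .
$$

The expression maximized in (4) is thus concave in $u$. At $u=0$, it has value zero and derivative $z-f_\theta(x)$. Hence $\rho_x(\theta,z)=0$ if and only if $z=f_\theta(x)$.

The infimum defining $R^{\rm mem}$ is attained, by lower semicontinuity on the compact set $\Theta$. We may therefore minimize $T+R^{\rm mem}$ jointly over $(\theta,g)$. Away from the sample, any joint minimizer has $\hat g=f_{\hat\theta}$. The remaining problem is finite-dimensional, continuous and coercive in the values $g(X_i)$, so it has a solution. Since $P_X$ has no atoms, the $X_i$ are almost surely distinct, and $\hat g=f_{\hat\theta}$ holds $P_X$-almost everywhere.

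**Step 2. A basic inequality.** Put $b(a)=\sqrt{16-a^2}$ and

$$
B(y,a)=y(\varphi(y)-\varphi(a))+b(y)-b(a).
$$

For every $z$ and every $|u|\le1$, the inequality $(y-z-u)^2\ge0$ gives

$$
\tfrac12(y-z)^2+\rho_x(\theta,z)\ge uy-\sum_k\theta_k\Phi_{f_k(x)}(u). \tag{7}
$$

Let $\theta$ be the $j$th vertex, $u=\varphi(y)-\varphi(f_j(x))$, and $z=y-u$. Then $u$ is a stationary point of the concave expression in (4). Equality holds in (7), and both sides equal $B(y,f_j(x))$. Thus the minimum of $(T+R^{\rm mem})/2$ is at most $\sum_iB(Y_i,f_j(X_i))$.

For a lower bound, take $u=\varphi(y)-\varphi(f^*(x))$ in (7), and write $t_k(x)=\varphi(f_k(x))-\varphi(f^*(x))$. The addition formula for the cosine gives

$$
uy-\Phi_{f_k(x)}(u)=B(y,f^*(x))+\psi_k(x,y),
$$

where

$$
\psi_k(x,y)=\big(b(f^*(x))-b(y)\big)(1-\cos t_k(x))-(y-f^*(x))\sin t_k(x).
$$

Combining the upper and lower bounds, we obtain

$$
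\sum_k\hat\theta_k\sum_i\psi_k(X_i,Y_i)\le\sum_i\{B(Y_i,f_j(X_i))-B(Y_i,f^*(X_i))\}. \tag{8}
$$

The right side has expectation $n\,\mathbb EB(f^*(X),f_j(X))$. This is at most $n\|f_j-f^*\|_{P_X}^2$, because $B(a,a)=0$, $\partial_yB(y,a)=\varphi(y)-\varphi(a)$, and $0<\varphi'\le1$.

**Step 3. Concentration.** Let $v(X)=\operatorname{Var}(Y\mid X)$. We have $b''\le-1/4$, $|b'|\le1$, $|t_k|\le1$, and $1-\cos t_k\ge t_k^2/3$. It follows that

$$
\mathbb E[\psi_k\mid X]\ge v(X)t_k(X)^2/24,\qquad|\psi_k|\le2|Y-f^*(X)|\,|t_k(X)|\le4 .
$$

In particular, $\mathbb E\psi_k^2\le96\,\mathbb E\psi_k$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{-\psi_k/200}\le e^{-\mathbb E\psi_k/400}$. Independence and Jensen's inequality then give

$$
\mathbb E\max_k\Big\{\frac n2\mathbb E\psi_k-\sum_i\psi_k(X_i,Y_i)\Big\}\le200\log M .
$$

Since $\varphi'\ge1/4$, we also have $\mathbb E\psi_k\ge\sigma^2\|f_k-f^*\|_{P_X}^2/384$. Together with (8), this yields

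$$
\frac{n\sigma^2}{768}\,\mathbb E\sum_k\hat\theta_k\|f_k-f^*\|_{P_X}^2\le n\|f_j-f^*\|_{P_X}^2+200\log M .
$$

Convexity of the squared norm and Step 1 complete the proof. ∎

## C. Proof of Theorem 3

We construct functions with values in $\{0,\pm1\}$ and use independent uniform noise $\xi_i\in\{\pm1\}$. Dividing functions and labels by two gives the stated model. This rescaling preserves the form (2) and divides the risk by four.

### C.1. A family of problems

Set $\delta=10^{-9}$ and $L=\lfloor\log_2K\rfloor$. Let $q=2^t$ be the largest power of two not exceeding $\delta2^L/L^2$. Define

$$
h=\Big\lfloor\frac{\log M}{L^2}\Big\rfloor,\qquad A=hq,\qquad\eta=\frac{\delta^2A}{L^3},\qquad B=\frac{20\delta A}{L}.
$$

Since $K\le\sqrt n$ and $\log M\ge(\log n)^2$, we have $h\ge1$. Take $K_0$ large enough that $L\ge5$, $q\ge160$ and $B\ge1$.

The domain consists of a point $x_0$ and $L+2$ disjoint *pieces*. Each piece is a copy of $[h]\times\{0,1\}^t$ and has $A$ points, so $|\mathcal X|\le2LA$. Let $\mathcal S$ be the following set of functions on one piece:

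$$
(l,z)\mapsto\epsilon_l(-1)^{\langle a_l,z\rangle},\qquad\epsilon_l\in\{\pm1\},\quad a_l\in\{0,1\}^t .
$$

The class $\mathcal F$ consists of the functions that vanish at $x_0$ and, on each piece, are either zero or an element of $\mathcal S$. Its size satisfies

$$
\log|\mathcal F|\le(L+2)h\log(4q)\le hL^2\le\log M .
$$

**Lemma 3.** *The convex hull of $\mathcal S$ contains $[-q^{-1/2},q^{-1/2}]^A$.*

*Proof.* Consider a function on $\{0,1\}^t$ bounded by $q^{-1/2}$. By Parseval and Cauchy–Schwarz, its $q$ Walsh coefficients have absolute sum at most one. It is therefore a convex combination of signed Walsh functions. Apply this for each $l\in[h]$ and take the product of the mixing distributions. ∎

A *problem* $u$ consists of a function $f_u\in\mathcal F$ and a depth $d_u\in\{0,\dots,L\}$ for each piece. We require two conditions.

- **(a)** Some piece has depth zero, and $f_u$ vanishes on it.
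- **(b)** For every $i\in\{0,\dots,L\}$, at most $i+1$ pieces have both $f_u\ne0$ and depth at most $i$.

The input distribution $P_u$ gives mass $2^{-d}q/n$ to each point of a piece of depth $d$. The remaining mass is at $x_0$. It is at least $1/2$, because $K^2\log M\le n$ implies $(L+2)hq^2\le n/2$.

Let $Q$ give mass one to $x_0$ and mass $q/n$ to every other point. Then $2^{-L}Q\le P_u\le Q$, so (1) holds.

Write $|g|_u^2=n\|g\|_{P_u}^2$. Suppose, for a contradiction, that

$$
\mathbb E_u|\hat g-f_u|_u^2\le\eta/20\quad\text{for every problem }u. \tag{9}
$$

Refuting (9) proves the theorem, since $\eta\ge cK(\log M)/L^7$.

### C.2. Preparation

Let $W_x=\sum_{i:X_i=x}\xi_i$. Under problem $u$, every function $e$ satisfies

$$
T(f_u+e)-T(f_u)=\sum_ie(X_i)^2-2\sum_xW_xe(x). \tag{10}
$$

Put $\chi^2=\sum_xW_x^2/(nP_u(x))$. Then $\mathbb E_u\chi^2=|\mathcal X|$, and $|\sum_xW_xe(x)|\le\chi|e|_u$ for all $e$. Define

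$$
\mathcal C_u=\{g:|g-f_u|_u^2\le\eta,\ R(g)<\infty\},\qquad G_u=\{\hat g\in\mathcal C_u,\ \chi^2\le40LA\}.
$$

By (9) and Markov's inequality, $\Pr_u(G_u)\ge0.9$. On $G_u$,

$$
T(\hat g)-T(f_u)\ge-2\sqrt{40LA\eta}\ge-B. \tag{11}
$$

Let $R_u=\inf_{\mathcal C_u}R$. This number is finite. Indeed, $\mathcal C_u$ is non-empty and bounded, and a proper convex function in finite dimension has an affine minorant.

For each problem, choose a median of $\hat\lambda$. Let $\Lambda$ be the smallest of these finitely many medians, attained at a problem $a$. Then

$$
\Pr\nolimits_u(\hat\lambda\ge\Lambda)\ge\tfrac12\ \text{ for all }u,\qquad\Pr\nolimits_a(\hat\lambda\le\Lambda)\ge\tfrac12 . \tag{12}
$$

We never compare the tuning rules of different problems on the same sample. They may therefore depend on the problem.

### C.3. The regularizer changes slowly

Write $u\to v$ if each piece satisfies at least one of the following conditions:

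- $f_u=f_v$ on the piece and $d_v\ge d_u-1$;
- $d_v=L$.

**Lemma 4.** *If $u\to v$, then $\Lambda(R_v-R_u)\le31B$.*

*Proof.* We have $P_v\le2P_u$. The functions $f_u$ and $f_v$ differ only on pieces of depth $L$ in $v$. Hence

$$
|f_u-f_v|_v^2\le4(L+2)Aq2^{-L}\le8\delta A/L .
$$

Fix $g\in\mathcal C_u$ and put $e=g-f_v$. Then $|e|_v^2\le4\eta+16\delta A/L\le B$. Under problem $v$, each of the inequalities

$$
\sum_ie(X_i)^2\le10B,\qquad\Big|\sum_xW_xe(x)\Big|\le\sqrt{10B}
$$

holds with probability at least $0.9$. By (12), there is an outcome on which both hold, $G_v$ occurs, and $\hat\lambda\ge\Lambda$. On that outcome, (2), (10) and (11) give

$$
\hat\lambda\,(R(\hat g)-R(g))\le T(g)-T(\hat g)\le31B .
$$

Since $R(\hat g)\ge R_v$ and $\hat\lambda\ge\Lambda\ge0$, we obtain $\Lambda(R_v-R(g))\le31B$. Now let $R(g)$ tend to $R_u$. ∎

By (a), problem $a$ has a piece $I$ of depth zero on which $f_a=0$. For $s\in\mathcal S$, define a problem $b(s)$ as follows.

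- Put $s$ on $I$, at depth zero.
- Keep every non-zero piece of $a$ of depth at most $L-1$, and increase its depth by one.
- On every other piece, put the zero function at depth zero.

At most $1+i$ non-zero pieces have depth at most $i$, so (b) holds. At most $L+1$ of the $L+2$ pieces are non-zero, so (a) holds too. From now on, we extend functions on $I$ by zero to all of $\mathcal X$.

**Lemma 5.** *For each $s\in\mathcal S$, there is a function $g_s$ with $R(g_s)<\infty$ such that*

$$
|g_s-f_a-s|_a^2\le B,\qquad\Lambda(R(g_s)-R_a)\le63(L+1)B .
$$

*Proof.* Let $u_i$ have the zero function, depth zero on $I$, and depth $i$ elsewhere. Let $v_i$ have the function $f_{b(s)}$, depth $\max\{d_{b(s)},i\}$ on its non-zero pieces, and depth zero elsewhere. All of these satisfy (a) and (b), and

$$
a\to u_L\to\cdots\to u_0\to v_L\to\cdots\to v_0=b(s).
$$

The path has $2L+2$ steps, so Lemma 4 gives $\Lambda(R_{b(s)}-R_a)\le62(L+1)B$. Choose $g_s\in\mathcal C_{b(s)}$ close enough to the infimum to obtain the second inequality.

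For the first, note that $P_a\le2P_{b(s)}$. Moreover, $f_{b(s)}-f_a-s$ is supported on pieces of depth $L$ in $a$. The calculation in Lemma 4 therefore gives $|g_s-f_a-s|_a^2\le B$. ∎

### C.4. Convexity forces overfitting

Set $\gamma=1/(80\sqrt q)$. By Lemma 3, for each $\tau\in\{\pm1\}^I$, the function $\gamma\tau$ is a convex combination of elements of $\mathcal S$. Let $g^\tau$ be the same combination of the functions $g_s$. By Lemma 5 and convexity,

$$
g^\tau=f_a+\gamma\tau+e^\tau,\qquad|e^\tau|_a^2\le B,\qquad\Lambda(R(g^\tau)-R_a)\le63(L+1)B. \tag{13}
$$

For each $\tau$, these functions are deterministic.

Draw a sample from problem $a$. For $x\in I$, let $\tau(x)$ be the sign of $W_x$, with independent fair coins for ties. Given the inputs, the $W_x$ are independent and symmetric. Thus $\tau$ is uniform and independent of $X_1,\dots,X_n$. In particular, $\mathbb E_a\sum_ie^\tau(X_i)^2\le B$.

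Let $S=\sum_{x\in I}|W_x|$. For $x\in I$, we have $\mathbb EW_x^2=q$ and $\mathbb EW_x^4\le4q^2$. Hölder's inequality gives $\mathbb E|W_x|\ge\sqrt q/2$, so $\mathbb ES\ge A\sqrt q/2$. Deleting observation $i$ changes $S$ by at most $\mathbf 1\{X_i\in I\}$. The Efron–Stein inequality therefore gives $\operatorname{Var}S\le Aq$.

By the inequalities of Chebyshev and Markov, each of the following events has probability at least $0.9$:

$$
S\ge A\sqrt q/4,\qquad\#\{i:X_i\in I\}\le10Aq,\qquad\sum_ie^\tau(X_i)^2\le10B .
$$

By (12), there is an outcome on which all three hold, $G_a$ occurs, and $\hat\lambda\le\Lambda$. On that outcome, (10) and (13) yield

$$
\begin{aligned}
T(g^\tau)-T(f_a)&\le20\gamma^2Aq+20B-2\gamma S+2\sqrt{40LAB}\\
&\le-\frac A{320}+20B+57\sqrt\delta\,A .
\end{aligned}
$$

On the other hand, $\hat g$ solves (2) and $R(\hat g)\ge R_a$. Using (11), (13) and $\hat\lambda\le\Lambda$, we get

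$$
\begin{aligned}
T(g^\tau)-T(f_a)&\ge T(\hat g)-T(f_a)-\hat\lambda\,(R(g^\tau)-R(\hat g))\\
&\ge-B-63(L+1)B .
\end{aligned}
$$

Since $B=20\delta A/L$, these two bounds imply $1/320\le57\sqrt\delta+2940\delta$. This is false for $\delta=10^{-9}$. Hence (9) fails, and the theorem follows. ∎

## D. Proofs of the Corollaries

**Corollary 1** combines (3), Theorem 1 and Theorem 3. ∎

**Corollary 2.** Apply Theorem 3 with $\kappa=\infty$ and $M=\lceil e^{(\log n)^2}\rceil$. The lower bound is $cn^{-1/2}(\log n)^{-6}$. In Appendix C, we then have $h=O(1)$ and $L,t=O(\log n)$.

Encode the point $(l,z)$ of piece $r$ by $z$ together with a one-hot vector $e$ for the pair $(r,l)$. Encode $x_0$ by the zero vector. This embeds $\mathcal X$ in $\{0,1\}^D$ with $D=O(\log n)$. For $k=0,\dots,t$, consider the ReLU units

$$
\big(\langle a_l,z\rangle+1-k-(t+1)(1-e_{r,l})\big)_+ ,
$$

where the inner product is taken over the integers. These units vanish when $e_{r,l}=0$. When $e_{r,l}=1$, they span all functions of $\langle a_l,z\rangle\in\{0,\dots,t\}$. Thus every member of $\mathcal F$ agrees on $\mathcal X$ with a network of $(L+2)h(t+1)=O(\log^2n)$ units.

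A convex regularizer on the whole cube induces a convex function on $\mathbb R^{\mathcal X}$ by taking the infimum over extensions. If this function is proper, the restriction of $\hat g$ satisfies (2) for it. Otherwise it takes the value $-\infty$, and (2) is solvable only for $\hat\lambda=0$. In that case, use the regularizer that is zero on the projected domain of $R$ and infinite elsewhere. Theorem 3 applies in both cases and proves the second statement.

For the first statement, the networks have $O(\log^3n)$ parameters. Their pseudo-dimension is $V=O(\log^3n\log\log n)$ by [3], and clipping does not increase it. Least squares over a bounded class that contains $f^*$ has risk $O(V\log n/n)$ [10, Theorems 9.4 and 11.4]. The same bound holds if $T$ is minimized only to within an additive constant. ∎

**Corollary 3.** We use the entropy calculation of [12]. Cover the functions $g_m$ in the supremum norm at radius $\epsilon$, and cover the boundary functions at radius $\epsilon^2$. Moving a boundary by $\epsilon^2$ changes its indicator by at most $\epsilon$ in $L^2([0,1]^D)$. The entropy bounds for Hölder balls therefore give an $O(\epsilon)$-cover $\mathcal F$ with

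$$
\log|\mathcal F|=O\big(\epsilon^{-D/\beta}+\epsilon^{-2(D-1)/\alpha}\big).
$$

Clip its members to $[-1,1]$. Since the input density is bounded, some member is within $O(\epsilon)$ of $f^*$ in $L^2(P_X)$. Apply Theorem 2 with $\epsilon^2=\max\{n^{-2\beta/(2\beta+D)},n^{-\alpha/(\alpha+D-1)}\}$. ∎
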